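# Stable, Unstable, Stable Again: Communication Cost in Coalitional Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies identical agents who share congestible parallel links and may form coalitions, paying a cost for each communication. Sultana and Kavitha showed that, under pessimal anticipation, a partition operating at a given Nash equilibrium is stable on an interval of costs. Under severe congestion, the same holds for the partition itself. We determine how much of this structure survives in general.

The findings are: a) with general decreasing rewards, the set of costs at which some partition is stable can be any finite union of closed intervals that includes an unbounded one, and nothing else; b) with such rewards and up to $N$ players, the largest possible number of components is $2^{\Theta(N)}$, and deciding whether a stable partition exists at every cost is $\Pi_2^p$-complete; c) with equi-divisible rewards, a fixed partition into three coalitions can be stable on exponentially many separate intervals, even when severe congestion fails by an arbitrarily small margin. All the games constructed have a pure equilibrium for every partition.

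## I. Introduction

Agents who compete for congestible resources can gain by coordinating, but coordination has a price. A higher price burdens the coalitions that exist, and it also deters the coalitions that might replace them. Its effect on stability is therefore not obvious.

Sultana and Kavitha [1] model this situation as a partition form game. They prove that a partition, together with a Nash equilibrium (NE) among its coalitions, is stable on a possibly empty interval of communication costs. The interval need not begin at zero, so a higher cost can create stability. Under severe congestion every partition is stable on a single interval, and their five-player numerical study also reports one range of costs per partition. It is natural to ask whether a few thresholds always describe stability.

Collusion in congestion games was studied for fixed coalitions in [2], [3]. Bachrach, Polukarov and Jennings [4] value a coalition by its safety level, and obtain efficient algorithms for symmetric singleton congestion games. The closest phenomenon we know of is due to Atay and Trudeau [5]. The core of their queueing game alternates between empty and non-empty as the cost of a machine grows, with three non-empty ranges in a four-agent example. We know of no earlier characterization or count of such ranges in the model of [1].

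We show that, for general decreasing rewards, every pattern of existence and non-existence consistent with the results of [1] occurs (Theorem 1). For example, for each $m\ge1$ there is a game with $18m+36$ identical players that has a stable partition exactly when the cost lies in
$$[1,2]\cup[3,4]\cup\dots\cup[2^{m+1}-1,\,2^{m+1}]\cup[2^{m+1}+1,\infty).\tag{1}$$
This number of intervals is optimal up to the constant in the exponent (Theorem 2).

We then turn to equi-divisible congestion. There the congestion is severe when the best link is worth less than twice the $N$-th best. We show that the factor two is sharp: any larger factor permits a single partition to have exponentially many intervals of stability (Theorem 3).

## II. Problem Description and Preliminaries

There are $N$ players and $M$ links. When link $a$ has *load* $j$, each of its $j$ users receives $\mu_a(j)>0$, and this reward is non-increasing in $j$. The values $\mu_a(1)$ are listed as $\mu_1\ge\dots\ge\mu_M$.

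Let $\mathcal P=\{C_1,\dots,C_n\}$ be a partition of the players, with $l_i=|C_i|$. Each coalition chooses one link per member, with repetitions allowed. It earns its members' total reward $w_i$ and pays $(l_i-1)\beta$, where $\beta\ge0$ is the cost per communication. The pure NEs of this game do not depend on $\beta$. As in [1], we consider only games in which every partition has one.

A partition together with one of its NEs is a *P-NE pair*. We write GC for the grand coalition and ALC for the partition into singletons.

### A. Blocking and stability

Let $v_k$ be the least total reward of a $k$-member coalition over all P-NE pairs. Under pessimal anticipation, $k$ players block if their payoffs sum to less than $v_k-(k-1)\beta$. A pair is *stable* if its coalitions can divide their net earnings so that nobody blocks.

By [1, Lemma 1], it suffices to test equal division within each coalition. A member $j$ of $C_i$ then receives $\psi_j=y_j-\beta$, where $y_j=(w_i+\beta)/l_i$. Thus a pair is stable if and only if, for $k=1,\dots,N$,
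$$\text{the sum of the $k$ smallest } y_j \text{ is at least } v_k+\beta.\tag{$\mathrm S_k$}$$

Define
$$S(\mathcal P)=\{\beta\ge0:\ \mathcal P\text{ is stable with some NE}\},\qquad S=\bigcup_{\mathcal P}S(\mathcal P).$$
Adding a constant to all rewards leaves these sets unchanged. Multiplying all rewards by a positive constant scales them by that constant. An interval $[x,y]$ with $x>y$ is empty.

### B. Spreading games

Call a game *spreading* if $M=N$ and
$$2\mu_a(j+1)-\mu_a(j)<\mu_N\qquad\text{for all } a \text{ and } 1\le j<N.$$

**Lemma 1.** *In a spreading game, every partition has an NE, and $v_N=\sum_a\mu_a(1)$. A profile is an NE if and only if the members of each coalition use distinct links and no player would obtain a larger reward by moving to a link unused by its coalition.*

**Proof:** Suppose a coalition has $x\ge2$ members on a link $a$ of load $j+1$. Then some link is empty. Moving one member there gains at least
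$$\mu_N+(x-1)\mu_a(j)-x\mu_a(j+1)\ \ge\ \mu_N+\mu_a(j)-2\mu_a(j+1)\ >\ 0.$$
So every best response uses distinct links. Among such strategies the reward is additive over links, which gives the characterization and the value of $v_N$.

Restricting coalitions to distinct links gives an ordinary congestion game, which has a pure NE by Rosenthal's theorem [6]. That profile is also an NE of the unrestricted game. □

## III. Influence of Communication Cost on Existence of Stable Partitions

The results of this section rest on one construction. The longer proofs are in the Appendix.

**Proposition 1.** *Let $m\ge1$, $0<2\lambda\le B$ and $-\lambda\le b\le B$. Let $\beta_d,\beta_u$ be affine functions on $\{0,1\}^m$ such that each $z$ satisfies*
$$\beta_u(z)<0\qquad\text{or}\qquad\lambda\le\beta_d(z)\le\beta_u(z)\le2\beta_d(z).$$
*Then there is a spreading game with $N=18m+36$ and strictly decreasing rewards for which*
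$$S=[0,b]\ \cup\bigcup_{z:\ \beta_u(z)\ge0}[\beta_d(z),\beta_u(z)]\ \cup\ [B,\infty).$$
*For $b<\beta<B$, every stable partition has three coalitions, of sizes $14m+26$, $2m+5$ and $2m+5$. For rational data, the game can be computed in polynomial time.*

In this game, any two thirds of the players can guarantee themselves almost exactly two thirds of the optimal reward. Stability therefore requires nearly equal payoffs, which is a number-partitioning condition on the link values. The leading digits of these values leave one solution for each $z$, together with four others. The trailing digits determine the interval on which each solution is stable.

### A. The possible sets of costs

**Theorem 1.** *A subset of $[0,\infty)$ is the set $S$ of some game if and only if it is a finite union of closed intervals, one of which is unbounded. The game can be taken to be spreading, with strictly decreasing rewards.*

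**Proof:** There are finitely many P-NE pairs, each is stable on a closed interval, and ALC is stable for all large $\beta$ [1, Theorem 1 and Corollary 2]. This gives necessity.

For sufficiency, subdivide intervals to write the set as
$$[0,b]\cup\bigcup_{p=1}^m[\alpha_p,\alpha_p']\cup[B,\infty),\qquad 0<\alpha_p\le\alpha'_p\le\min\{2\alpha_p,B\},$$
with $b\le B$. Adding the interval $\{B\}$ ensures $m\ge1$. Let $\lambda=\frac12\min_p\alpha_p$, and take $b=-\lambda$ if the set omits zero. Put
$$\beta_d(z)=3B-\sum_pz_p(3B-\alpha_p),\qquad \beta_u(z)=3B-\sum_pz_p(3B-\alpha'_p).$$
The zero vector gives $\{3B\}$, and the unit vectors give the prescribed intervals. Every other $z$ has $\beta_u(z)<0$. Now apply Proposition 1. □

### B. The number of intervals

**Theorem 2.** *i) In every game with $N$ players, $S$ and each $S(\mathcal P)$ have at most $8^N$ connected components.*

*ii) For every $m\ge1$, there is a spreading game with $N=18m+36$ in which $S$ is the set (1), which has $2^m+1$ components.*

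**Corollary 1.** *Consider spreading games given by tables of rational rewards written in binary.*

*a) Deciding whether a stable partition exists at a given cost is NP-hard.*

*b) Deciding whether a stable partition exists at every cost is $\Pi_2^p$-complete.*

**Remarks:** (1) Over games with at most $N$ players, the maximum number of components of $S$ is thus $2^{\Theta(N)}$.

(2) Exponentially many components require finely specified rewards. If all rewards are integers at most $U$, the proof of Theorem 2(i) gives at most $N^2U+1$ components.

(3) The experiments in [1] favour partitions with one non-singleton coalition. In Proposition 1, for $b<\beta<B$, every stable partition has three coalitions, each of size linear in $N$.

## IV. Equi-divisible Congestion

Now let $M=N$ and $\mu_a(j)=\mu_a(1)/j$. Severe congestion means $\mu_1<2\mu_N$. In that case every P-NE pair is stable at $\beta=0$ [1, Theorem 2], so every $S(\mathcal P)$ is an interval. This conclusion fails as soon as the factor is increased.

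**Theorem 3.** *Fix $\eta>0$. Consider equi-divisible spreading games with $\mu_1<(2+\eta)\mu_N$, and let $\mathcal P$ be a partition into three coalitions of equal size.*

*i) There is a constant $N_\eta$ such that, for every $m\ge1$, some such game with $N=6m+N_\eta$ has a set $S(\mathcal P)$ with exactly $2^m$ components.*

*ii) Every non-empty finite union of compact intervals of positive length has a translate that equals $S(\mathcal P)$ in some such game.*

**Remarks:** (1) The worst-case number of components of $S(\mathcal P)$ jumps from $1$ to $2^{\Theta(N)}$ when the permitted ratio $\mu_1/\mu_N$ passes two.

(2) Theorem 3 concerns a fixed partition. Other partitions may be stable in the gaps.

## Conclusions

The interval property of a P-NE pair does not extend to partitions or to the existence of a stable partition. For general decreasing rewards, the only restrictions on $S$ are that it is closed, has finitely many components and contains all large costs. For equi-divisible rewards, the factor two in the severe congestion condition cannot be raised without losing the interval property of partitions.

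We have not determined the constant in the exponent, or whether $S$ itself can have exponentially many components under equi-divisible congestion.

## References

[1] R. Sultana and V. Kavitha, "Cooperate or compete: Coalition formation in congestion games," arXiv:2410.06797, 2024.

[2] A. Hayrapetyan, É. Tardos and T. Wexler, "The effect of collusion in congestion games," *Proc. STOC*, 2006.

[3] S. Kuniavsky and R. Smorodinsky, "Equilibrium and potential in coalitional congestion games," *Theory and Decision*, vol. 76, 2014.

[4] Y. Bachrach, M. Polukarov and N. R. Jennings, "The good, the bad and the cautious: Safety level cooperative games," *Proc. WINE*, 2010.

[5] A. Atay and C. Trudeau, "Queueing games with an endogenous number of machines," arXiv:2207.07190, 2022.

[6] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.

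[7] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[8] C. Eggermont and G. J. Woeginger, "Motion planning with pulley, rope, and baskets," *Theory of Computing Systems*, vol. 53, 2013.

[9] A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger, "A study on the computational complexity of the bilevel knapsack problem," *SIAM J. Optimization*, vol. 24, 2014.

## Appendix

We identify a set of links with its indicator vector. The coefficients of a linear form $e$ are written $e_a$.

Both constructions use two tools. The first is the familiar device of storing several equations in the digits of one number, as in reductions to subset sum [7].

**Lemma 2.** *Let $F_0,\dots,F_L$ be integer linear forms, and put*
$$c=\sum_{r=0}^L100^{-r-1}F_r,\qquad\delta=100^{-L-2}.$$
*Let $x$ be an integer vector with $|F_r(x)|\le12$ for all $r$. If $c(x)$ is within $\delta$ of an integer, then that integer is zero and every $F_r(x)$ is zero.*

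**Proof:** We have $|c(x)|\le12/99$, so the integer is zero. If $r$ were the first index with $F_r(x)\ne0$, then $|c(x)|\ge100^{-r-1}(1-12/99)>\delta$. □

For the second tool, fix three *anchor* links $o_1,o_2,o_3$. For $p=1,\dots,m$, *switch* $p$ consists of six further links $h^p_{ij}$, with $i\ne j$ in $\{1,2,3\}$. The *switch equations* are
$$\begin{aligned}x(h^p_{ij})+x(h^p_{ji})&=x(o_i)+x(o_j)\qquad(i<j),\\ x(h^p_{12})+x(h^p_{23})+x(h^p_{31})&=x(o_1)+x(o_2)+x(o_3).\end{aligned}\tag{2}$$
For $z\in\{0,1\}^m$, let
$$H_i(z)=\{h^p_{ij}:z_p=0,\ j\ne i\}\cup\{h^p_{ji}:z_p=1,\ j\ne i\}.$$
These three sets have $2m$ links each and partition the switch links.

**Lemma 3.** *i) A set satisfying (2) contains no switch link if it has no anchor, and contains every switch link if it has all three anchors.*

*ii) Three disjoint sets, the $i$-th containing $o_i$, all satisfy (2) if and only if their switch links are $H_1(z),H_2(z),H_3(z)$ for some $z$.*

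*iii) Given affine functions $e_1,e_2,e_3$ of $z$ with constant sum, there is a linear form $e$ on the switch links such that each $e(H_i(z))-e_i(z)$ is constant.*

**Proof:** Part (i) follows from the first line of (2).

For (ii), take a set whose only anchor is $o_1$. The equations say that in each switch it contains neither of $h_{23},h_{32}$, and exactly one link from each of the pairs $\{h_{12},h_{21}\}$, $\{h_{13},h_{31}\}$ and $\{h_{12},h_{31}\}$. The solutions are the outgoing pair $\{h_{12},h_{13}\}$ and the incoming pair $\{h_{21},h_{31}\}$. The other anchors are cyclically symmetric. The outgoing pair of $i$ meets the incoming pair of each $j\ne i$, so disjoint sets make the same choice.

For (iii), give $h^p_{31}$ and $h^p_{32}$ the coefficients of $z_p$ in $e_1$ and $e_2$ respectively, and give all other links coefficient zero. □

### Proof of Proposition 1

**Step 1: Links and bundles.** Let $\rho=6m+12$, $K=2\rho$ and $N=3\rho$. The $N$ links are:

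- nine *grid* links $a_{ij}$, with $1\le i,j\le3$;
- the $6m$ links of $m$ switches, with anchors $o_i=a_{i3}$;
- three *twin* links $t_1,t_2,t_3$;
- $\rho$ *decoy* links and $\rho$ *idle* links.

Call $a_{11}$ the *prize*. The other grid links and the switch links are *private*, and there are $\rho-4$ of them. A private link has one *seat* and a twin has two, giving $\rho+2$ seats. Exactly $K$ links are not idle.

A *bundle* $x$ assigns $0$ or $1$ to the prize and to each private link, and $0$, $1$ or $2$ to each twin. Define
$$\operatorname{size}(x)=(K-2)\,x(a_{11})+\sum_{a\ne a_{11}}x(a).$$

Let $F_1,\dots,F_L$ be the differences between the two sides of the equations in (2) and in
$$x(a_{ij})+x(a_{11})=x(a_{i1})+x(a_{1j})\qquad(i,j\in\{2,3\}),\tag{3}$$
$$x(t_i)=x(a_{i2})+x(a_{i+1,3})\qquad(i=1,2,3).\tag{4}$$
Indices are taken modulo three. These forms vanish on the *rows*
$$R_i(z)=\{a_{i1},a_{i2},a_{i3},t_i,t_{i-1}\}\cup H_i(z),$$
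which have sizes $K+2m+2$, $2m+5$ and $2m+5$. They also vanish on the *columns*
$$\begin{aligned}Q_1&=\{a_{11},a_{21},a_{31}\},\\ Q_2&=\{a_{12},a_{22},a_{32},t_1,t_2,t_3\},\\ Q_3&=\{a_{13},a_{23},a_{33},t_1,t_2,t_3\}\cup\{\text{all switch links}\},\end{aligned}$$
which have sizes $K$, $6$ and $\rho-6$. The rows sum to the *full bundle*, consisting of the prize and all seats, and so do the columns.

Define one more form $F_0$. On the grid its coefficients are
$$\begin{pmatrix}4&-1&-1\\-2&1&3\\-2&0&4\end{pmatrix}.$$
It has coefficient $-1$ on the six links of the first switch and $0$ elsewhere. It too vanishes on all rows and columns. Every bundle has $|F_r(x)|\le12$ for all $r$. Take $c$ and $\delta$ from Lemma 2, and put $\varepsilon=\delta/(3N^2)$.

**Step 2: Rewards.** Put
$$\alpha=\frac{2m+2}{K}<\frac16,\qquad\theta=\frac{K-2m-5}{K+2m+2},$$
$$A=\frac{(B-\lambda)(K-6)}{\rho}>0,\qquad\kappa=\frac{b/2+\lambda}{3}>0.$$
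Choose a linear form $e$, vanishing on the twins, such that
$$\begin{gathered}e(R_1(z))=\alpha\beta_u(z),\qquad e(R_2(z))=-\theta\big(\alpha\beta_u(z)+\beta_d(z)\big),\qquad\sum_ie(R_i(z))=-\lambda,\\ e(Q_1)=0,\qquad e(Q_2)=-A,\qquad e(Q_3)=A-\lambda.\end{gathered}\tag{5}$$
To do so, take the switch coefficients from Lemma 3(iii). It remains to prescribe the row and column sums of a $3\times3$ matrix, and this is possible because the two totals agree.

Scaling the data $\lambda,b,B,\beta_d,\beta_u$ scales $e$ and $\kappa$ by the same factor. Since the finished game can be scaled back, we may assume that
$$2B\le\varepsilon,\qquad\kappa\le\varepsilon,\qquad\sum_a|e_a|\le\varepsilon.$$

Let $d=\operatorname{size}+c+e$, and define the rewards as follows.

| Link $a$ | $\mu_a(1)$ | $\mu_a(2)$ | $\mu_a(j)$, $j\ge3$ |
|---|---|---|---|
| prize | $d_a-3\rho\varepsilon$ | $\varepsilon/9$ | $\varepsilon3^{-j}$ |
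| private | $d_a$ | $-2$ | $-j$ |
| twin | $2d_a+\kappa$ | $d_a$ | $-j$ |
| decoy | $3\varepsilon$ | $\varepsilon$ | $-j$ |
| idle | $0$ | $-2$ | $-j$ |

Adding $N+1$ makes all rewards positive without affecting equilibria or stability, so we work with the table as it stands. The rewards are strictly decreasing and satisfy the spreading condition, and all numbers are computable in polynomial time. No player receives a negative reward at an NE: such a player would be sharing a link, and an empty link would then be available.

A seat on link $a$ has *value* $d_a$, which is within $0.001$ of $1+(F_0)_a/100$. This has two consequences.

- The two cheapest seats are $a_{21}$ and $a_{31}$. Hence the $\rho$ best seats form $Q_2+Q_3$, of value $\rho-\lambda$.
- Every row and every column of the grid contains a private link that is cheaper than every twin seat.

**Step 3: Pessimal worths.** We prove
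$$\begin{gathered}0\le v_1\le\tfrac12,\qquad v_k\le k-1\quad(2\le k<K),\\ v_K=K,\qquad v_k\le k\quad(K<k<N),\qquad v_N=N+b/2.\end{gathered}\tag{6}$$
The last equality follows from Lemma 1, since $\sum_a\mu_a(1)=N-\lambda+3\kappa$.

*Upper bounds for $k<K$.* Put one player on the prize and one on each seat. Put the remaining $2\rho-3$ players on the decoys, with loads one or two. Everyone receives at least $\varepsilon$, and no move yields more than $\varepsilon$. So the profile is an NE whenever each coalition uses distinct links.

Form a coalition from users of $\min\{k,\rho\}$ distinct decoys and, if $k>\rho$, of $k-\rho$ of the $\rho-1$ private and twin links. Leave the other players as singletons. The coalition earns at most $1/2$ if $k\le\rho$, and at most $1/2+1.1(k-\rho)\le k-1$ otherwise.

*Upper bounds for $K\le k<N$.* Put $j=N-k$ singletons on the $j$ best seats. The coalition uses the prize, all decoys and every link with a seat left. Its remaining members, at most $\rho$ of them, use distinct idle links. By Lemma 1 this is an NE. For $k=K$, the coalition earns $d(Q_1)=K$.

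Let the $j$ best seats have total value $j+\varphi(j)$. The sequence $\varphi$ is concave, and $\varphi(1)>0.005$. The $\rho$-th best seat has value below $0.991$, so $\varphi(\rho-1)>0.009-\lambda>0.005$. Hence, for $K<k<N$, the coalition earns at most $v_N-j-0.005\le k$.

*Lower bound for $k=K$.* Consider a coalition $C$ of size $K$ at any NE of any partition. If $C$ misses a non-idle link, it has a member on an idle link. It follows that $C$ uses every link on which it would obtain a positive reward. In particular, it uses the prize.

Suppose one of the $\rho$ outsiders also used the prize. That player would receive at most $\varepsilon/9$. Some decoy would carry no outsider, and moving there would yield at least $\varepsilon$. So $C$ has the prize alone.

Thus $C$ earns at least the value $N-\lambda$ of the full bundle, less the losses caused by outsiders. Each outsider deprives it of at most one seat, distinct for distinct outsiders, or of at most $3\varepsilon$ on a decoy. The total loss is at most the value $\rho-\lambda$ of the $\rho$ best seats. Hence $C$ earns at least $K$, and (6) is proved.

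**Step 4: The pairs satisfying $(\mathrm S_K)$.** Put $g=1+\beta/K$, and call $y_j-g$ the *surplus* of player $j$. Condition $(\mathrm S_K)$ says that any $K$ players have non-negative total surplus. The total surplus of $C_i$ is
$$\sigma_i=w_i-l_i+(1-l_i/K)\beta.$$

Suppose $\beta\le\varepsilon$ and a pair satisfies $(\mathrm S_K)$. The $K$-th smallest surplus is then non-negative. Hence the total surplus $\Sigma$ is non-negative, and no individual surplus exceeds $\Sigma$. Also,
$$\Sigma=\sum_iw_i-N+(n-\tfrac32)\beta\le2N\varepsilon,$$
because $\sum_iw_i\le v_N$. Applying the individual bound to a set of players and to its complement gives
$$\Big|\sum_{j\in C}(y_j-g)\Big|\le2N^2\varepsilon\qquad\text{for every set }C.\tag{7}$$

Since $\Sigma\ge0$, the total reward is within $(N+1)\varepsilon$ of $\sum_a\mu_a(1)$. No link yields more than $\mu_a(1)$ in total. Therefore the prize and the private links have load one, and each twin has load one or two.

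Let $x^i$ be the bundle used by $C_i$, where a twin counts twice if $C_i$ uses it alone. The $x^i$ sum to the full bundle, and
$$|w_i-d(x^i)|\le3\kappa+3\rho\varepsilon\le(N+3)\varepsilon.$$
By (7), $|w_i-l_i|\le(2N^2+1)\varepsilon$. Together with $|e(x^i)|\le\varepsilon$, this gives
$$|\operatorname{size}(x^i)+c(x^i)-l_i|\le(2N^2+N+5)\varepsilon<\delta.$$
By Lemma 2, $\operatorname{size}(x^i)=l_i$, and $x^i$ satisfies (2), (3) and (4).

By (3), each grid entry of $x^i$ is a row term plus a column term. The entries are $0$ or $1$, so the row terms and the column terms cannot both vary. Hence the grid part of $x^i$ is a union of grid rows or a union of grid columns. It is non-empty, since otherwise (2) and (4) would force $x^i=0$. A row meets every column, so either all coalitions hold unions of rows or all hold unions of columns.

If $n\ge2$, no twin has load one. Otherwise a coalition not using that twin would hold a cheaper private link, by Step 2, and would move. By (4), no coalition then holds two rows, and none holds both the second and the third column. Using Lemma 3, the possibilities are:

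- (a) the grand coalition;
- (b) $R_1(z),\ R_2(z),\ R_3(z)$ for some $z$;
- (c) $Q_1,\ Q_2,\ Q_3$;
- (d) $Q_1+Q_3,\ Q_2$;
- (e) $Q_1+Q_2,\ Q_3$.

In (b)–(e), number the coalitions in the order shown. Each coalition other than $C_1$ has all its members on seats. Coalition $C_1$ has $2\rho-3$ members on decoy and idle links, so it uses an idle link and therefore every decoy. Consequently
$$w_i=l_i+e(x^i).$$
Conversely, Lemma 1 shows that each of these arrangements is an NE.

**Step 5: The costs at which these pairs are stable.** By (6), GC satisfies $(\mathrm S_K)$ exactly when $\beta\le b$. It is then stable, since $(v_k+\beta)/k\le g$ for all $k<N$.

For $\beta\ge b$, (6) gives
$$(v_k+\beta)/k\le g\qquad(K\le k\le N).\tag{8}$$
If moreover $\beta\le\varepsilon$, then $(\mathrm S_K)$ is equivalent to stability. Indeed, it implies $(\mathrm S_k)$ for $k>K$ by (8). It implies $(\mathrm S_k)$ for $k<K$ by (7) and the bound $v_k\le k-\frac12$.

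In cases (b)–(e), we have $l_1\ge K>l_2$. Consider $K$ members of $C_1$, and then all of $C_2$ together with $K-l_2$ members of $C_1$. This shows that $(\mathrm S_K)$ requires
$$\sigma_1=e(x^1)-(l_1/K-1)\beta\ge0,\tag{9}$$
$$\sigma_2+\frac{K-l_2}{l_1}\sigma_1=e(x^2)+\frac{K-l_2}{l_1}\big(e(x^1)+\beta\big)\ge0.\tag{10}$$
These conditions suffice for $(\mathrm S_K)$ if there is no third coalition, or if $\sigma_3\ge\sigma_1$. In either case, one of the two sets just considered consists of $K$ poorest players.

*Case (b).* By (5), conditions (9) and (10) read $\beta\le\beta_u(z)$ and $\beta\ge\beta_d(z)$. Suppose $\beta_u(z)\ge0$. At $\beta=\beta_d(z)$,
$$0\le\sigma_1\le\beta/6,\qquad\sigma_2=-\theta\sigma_1\le0,\qquad\sigma_1+\sigma_2+\sigma_3=\tfrac32\beta-\lambda\ge\beta/2.$$
Hence $\sigma_3\ge\sigma_1$. The difference $\sigma_3-\sigma_1$ increases with $\beta$, so $(\mathrm S_K)$ holds exactly on $[\beta_d(z),\beta_u(z)]$.

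*Case (e).* Here $e(x^1)=-A<0$, so (9) fails for every $\beta\ge0$.

*Case (d).* Condition (10) reads $\beta\ge B$. Put $B'=2(B-\lambda)$, so that $B\le B'\le\varepsilon$. At $\beta=B'$,
$$\sigma_1=A-\lambda-\frac{\rho-6}{\rho}(B-\lambda)=B-2\lambda\ge0.$$
The pair is therefore stable on $[B,B']$. The same calculation shows that $A\ge\lambda$.

*Case (c).* Here $\sigma_1=0$ and $\sigma_3\ge A-\lambda\ge0$, while $\sigma_2\ge0$ exactly when $\beta\ge B'$. So (10) fails for $\beta<B'$, and all $y_j\ge g$ for $\beta\ge B'$.

These cases determine $S\cap[0,B']$ and the sizes of the stable coalitions for $b<\beta<B$, as claimed.

Finally, let $\beta\ge B'$. For $2\le k<K$, (6) gives $(v_k+\beta)/k\le\max\{1,\beta\}$. Together with (8), this yields
$$(v_k+\beta)/k\le\max\{g,\ v_1+\beta\}\qquad\text{for all }k.$$
If the maximum is $g$, pair (c) is stable. Otherwise ALC is stable, since there every $y_j\ge v_1+\beta$. □

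### Proof of Theorem 2

**Part (i):** Consider a pair whose stability interval is non-empty and has a finite right endpoint $\bar\beta$. For any $\beta>\bar\beta$, some set $C$ of $k$ poorest players blocks. Choose $C$ to consist of whole coalitions and part of at most one more.

The inequality $\sum_{j\in C}y_j\ge v_k+\beta$ holds at $\bar\beta$ and fails at $\beta$. Its slope $\sum_i|C\cap C_i|/l_i-1$ is therefore negative, so $C$ is a proper subset of one coalition. It follows that
$$\bar\beta=\min_{i}\ \min_{1\le k<l_i}\frac{kw_i-l_iv_k}{l_i-k}.$$
In a given game, $\bar\beta$ is thus determined by the size and reward $(l_i,w_i)$ of a single coalition.

We count these values. Call the $\min\{M,N\}$ links with the largest $\mu_a(1)$ the *top* links. If a player uses any other link at an NE, then a top link is empty, so that player's reward must be exactly $\mu_N$. Hence $(l_i,w_i)$ is determined by the numbers of members and of non-members on each top link, and by the number of members elsewhere.

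These are at most $2N+1$ non-negative integers with sum at most $N$, giving at most $\binom{3N+1}{N}<8^N$ possibilities. Every bounded component of $S$ or $S(\mathcal P)$ ends at such a $\bar\beta$, and at most one component is unbounded.

**Part (ii):** Apply Proposition 1 with $\beta_d(z)=1+\sum_{p=1}^m2^pz_p$, $\beta_u=\beta_d+1$, $\lambda=1$, $b=-1$ and $B=2^{m+1}+1$. □

### Proof of Corollary 1

Given positive integers $n_1,\dots,n_m$, put $\beta_d(z)=1+\sum_pn_pz_p$ and $\lambda=1$.

**Part (a):** For a positive integer $T$, take $\beta_u=\beta_d$, $b=-1$ and $B=T+2$. Then $T+1\in S$ if and only if $T$ is a subset sum of the $n_p$. Deciding this is NP-complete [7].

**Part (b):** The Subset-Sum-Interval problem is given the $n_p$ and positive integers $R$ and $r\le m$. It asks whether some integer $T$ with $R\le T<R+2^r$ is not a subset sum. This problem is $\Sigma_2^p$-complete [8]; see also [9].

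Take $\beta_u=\beta_d+1$, $b=R+1$ and $B=R+2^r+1$. Then $S=[0,\infty)$ exactly when there is no such $T$. This proves hardness.

For membership in $\Pi_2^p$, note that NEs can be recognized in polynomial time by Lemma 1. All endpoints of stability intervals have polynomial bit length. So if $S\ne[0,\infty)$, then $S$ omits a rational $\beta$ of polynomial bit length. Guess this $\beta$, together with pairs attaining $v_1,\dots,v_N$. Then verify universally that no P-NE pair gives a coalition less than its guessed value, and that every pair violates some $(\mathrm S_k)$. The complementary problem is therefore in $\Sigma_2^p$. □

### Proof of Theorem 3

Choose an integer $q\ge20$ with $2(1+1/q)/(1-3/q)<2+\eta$. Let $l=2m+q+2$ and $N=3l$. For arbitrary affine functions $\beta_d,\beta_u$ on $\{0,1\}^m$, we construct a game in which $S(\mathcal P)$ is a translate of
$$\bigcup_z[\beta_d(z),\beta_u(z)].\tag{11}$$

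Part (i) then follows with $N_\eta=3q+6$, using the functions from Theorem 2(ii).

For part (ii), let $I_0$ be one of the given intervals. Write the whole set as a union of intervals $I_1,\dots,I_m$, each shorter than half of $I_0$. Choose the affine functions that give $I_0$ at zero and $I_p$ at the $p$-th unit vector. Every other $z$ has $\beta_u(z)<\beta_d(z)$ and contributes nothing.

**Step 1: The game.** Put
$$\beta_0=1-\frac2q,\qquad s=1-\frac3q,\qquad\omega=\frac{\beta_0}{q(q+2)},\qquad\Lambda=\frac{l\tau}{2(l-1)},$$
where $\tau\in(0,N^{-2}]$ will be taken sufficiently small. Scale $\beta_d$ and $\beta_u$ by a common factor proportional to $\tau$, so that their absolute values are at most $\Lambda/6$. Rescaling the finished game undoes this.

There are two *major* links, of values $2+2\tau$ and $2$, and two *minor* links, of value $s$. The other $N-4$ links are *middle* links, with the following base values:

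- groups $O_1$ and $O_2$, each with $q$ links of base value $1+\beta_0+\beta_0/q$;
- a group $O_3$ with $q+2$ links of base value $1+\beta_0-\beta_0/(q+2)$;
- $m$ switches, whose links have base value $1+\beta_0$.

Choose anchors $o_i\in O_i$. Apply Lemma 2 to the forms given by (2) and by the equations $x(a)=x(o_i)$ for $a\in O_i$. The resulting $c$ vanishes on the sets $R_i(z)=O_i\cup H_i(z)$.

By Lemma 3(iii), after adjusting the coefficients of the anchors, there is a linear form $e$ with
$$\begin{aligned}e(R_1(z))&=(l-1)\beta_u(z)-\tau,\\ e(R_2(z))&=(l-1)\big(\beta_d(z)+\Lambda\big)-\tau,\\ e(R_3(z))&=(l-1)\big(\Lambda/2-\beta_d(z)-\beta_u(z)\big).\end{aligned}\tag{12}$$
We can take $e$ to be $\tau$ times a fixed form, while $c$, $\delta$ and $\omega$ do not depend on $\tau$.

The value of middle link $a$ is its base value plus $\omega c_a+e_a$. For small $\tau$, all middle values lie in $(2-4/q,\,2)$, and so exceed $2s$. Also $\mu_1<(2+\eta)\mu_N$ and $\mu_1/3<s=\mu_N$. The game is spreading, because $2/(j+1)-1/j\le1/6$. At an NE every load is at most two, since otherwise a player would move to an empty link.

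**Step 2: Equilibria and pessimal worths.** Call a profile *standard* if both major links have load two, every middle link has load one, and each coalition uses distinct links. In such a profile everyone receives at least $1$ and no move yields more than $1$, so it is an NE. Its total reward $W$ is the sum of the major and middle values.

Every NE of $\mathcal P$ is standard. If all rewards are at least $1$, this follows by counting players. Otherwise, call a player *low* if its reward is below $1$. A low player is on a minor link or shares a middle link. No major or middle link is empty, since a low player would move there. Counting players then shows that some major link has load one.

Every low player belongs to the coalition $C$ that uses this major link, since otherwise the player would join it. A shared middle link would carry low players of two different coalitions, so none is shared. Thus $C$ has a member on a minor link. But $l<N-4$, so $C$ misses a middle link, and moving there yields more than $s$. This is a contradiction.

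Next we show
$$v_1=1,\qquad v_{N-2}=W-2-\tau,\qquad v_{N-1}\le W+s-1-\tau,\qquad v_N=W+2s.\tag{13}$$

A singleton always has available an empty middle link or a major link with at most one other user. So $v_1\ge1$, and a standard profile gives equality. The value of $v_N$ follows from Lemma 1. For $v_{N-1}$, use the NE in which the coalition occupies all links except one minor link and the singleton joins the best link.

For $v_{N-2}$, a standard profile with the coalition on all major and middle links gives the upper bound. For the lower bound, consider a coalition of size $N-2$ at any NE.

- If it uses no minor link, it uses all the others. The two outsiders cost it at most $(1+\tau)+1$.
- If it uses a minor link, every major or middle link that it misses must carry both outsiders. It therefore misses exactly one, and earns at least $W-2-2\tau+s>W-2-\tau$.

**Step 3: A criterion for stability.** At a standard profile of $\mathcal P$, the net payoffs satisfy $\sum_j\psi_j=W-(N-3)\beta$. By (13), conditions $(\mathrm S_1)$ and $(\mathrm S_{N-2})$ together are equivalent to
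$$1\le\psi_j\le1+\tau/2\qquad\text{for all }j.\tag{14}$$

If $\beta\ge s$, then (14) also implies the other conditions. For $(\mathrm S_{N-1})$ and $(\mathrm S_N)$, this follows by substituting (13).

For $2\le k\le N-3$, let $\bar\mu$ be the average middle value. Take a standard profile in which a coalition of size $k$ uses both major links and the $k-2$ cheapest middle links. It gives
$$v_k-(k-1)\beta-k\ \le\ f(k):=2+\tau+(k-2)\bar\mu-(k-1)\beta-k.$$
The function $f$ is affine, with
$$f(2)=\tau-\beta\le-\tfrac12,\qquad f(N-2)=\sum_j\psi_j-N-\tau\le\frac{N\tau}2.$$
Hence $f(k)\le N\tau/2-1/(2(N-4))<0$ for $2\le k\le N-3$. Since every $\psi_j\ge1$, condition $(\mathrm S_k)$ holds.

**Step 4: The profiles satisfying the criterion.** Put $D_i=(w_i-l)/(l-1)-\beta_0$. Condition (14) becomes
$$\beta-\beta_0\in[D_i-\Lambda,\ D_i]\qquad(i=1,2,3).\tag{15}$$

Suppose $C_i$ uses $p_i$ major links and the set $x^i$ of middle links. Then
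$$(l-1)D_i=\beta_0\Big(1-p_i+\frac{|x^i\cap(O_1\cup O_2)|}{q}-\frac{|x^i\cap O_3|}{q+2}\Big)+\omega c(x^i)+e(x^i)+\tau_i,\tag{16}$$
where $\tau_i=\tau$ if $C_i$ uses the best link, and $\tau_i=0$ otherwise. The first term on the right is an integer multiple of $\omega$.

For each $z$ there is a standard profile with $x^i=R_i(z)$ and $(p_1,p_2,p_3)=(2,2,0)$. By (12) and (16), it has
$$D_1=\beta_u(z),\qquad D_2=\beta_d(z)+\Lambda,\qquad D_3=\Lambda/2-\beta_d(z)-\beta_u(z).$$
Since $|\beta_d|,|\beta_u|\le\Lambda/6$, the three intervals in (15) intersect in exactly $[\beta_d(z),\beta_u(z)]$. The corresponding costs satisfy $\beta\ge\beta_0-\Lambda/6\ge s$. By Step 3, this pair is stable exactly on $\beta_0+[\beta_d(z),\beta_u(z)]$.

Conversely, suppose a standard profile satisfies (15) for some $\beta$. All standard profiles have the same total reward, so $D_1+D_2+D_3=3\Lambda/2$. The $D_i$ differ by at most $\Lambda$, and hence $|D_i|\le2\Lambda$. For sufficiently small $\tau$, equation (16) then places each $c(x^i)$ within $\delta$ of an integer.

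By Lemma 2, each $x^i$ satisfies (2) and contains each group entirely or not at all. Each $x^i$ is non-empty, so it contains an anchor by Lemma 3(i). After relabelling the coalitions, Lemma 3(ii) gives $x^i=R_i(z)$ for a common $z$. The coalition sizes then force $(p_1,p_2,p_3)=(2,2,0)$.

Thus $S(\mathcal P)$ is exactly the translate of (11) by $\beta_0$. □
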